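# Adjoint Consistency of Window Kernel and Nearest Neighbour Estimates and Flatness of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analysis of regularization by local averaging uses convergence of the adjoint of the averaging operator. For partitioning estimates this holds under every design distribution. We show that for window kernel and nearest neighbour estimates it is a geometric property of the design. For an arbitrary distribution on $\mathbb R^d$ and the standard bandwidth conditions, the window kernel adjoint converges outside a set of bandwidths of logarithmic density zero if and only if the distribution is flat at almost all scales. The same equivalence holds for nearest neighbours, provided that ties have probability zero and the lower local dimension is positive. For homoscedastic noise, convergence of the adjoint is equivalent to averaging causing no asymptotic increase in variance. Rectifiable designs have this property, and Ahlfors regular designs of non-integer dimension violate it on a positive proportion of scales.

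## 1 Introduction

Let $f^\dagger$ be observed through a linear operator $K$ in the form
$$Y_i=(Kf^\dagger)(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the pairs $(X_i,\epsilon_i)$ are i.i.d., $E\{\epsilon_i\mid X_i\}=0$, and $X_i$ has an arbitrary distribution $\mu$ on $\mathbb R^d$. A local averaging estimate of $Kf^\dagger$ is
$$(Q_nY)(x)=\sum_{i=1}^nW_{n,i}(x)Y_i .$$
We regard $Q_n$ as an operator from $\mathbb R^n$, with the empirical inner product, to $L^2(\mu)$. Its adjoint is
$$(Q_n^*v)_i=n\int W_{n,i}(x)v(x)\,\mu(dx).$$
We call the estimate *adjoint consistent* if
$$E\{((Q_n^*v)_1-v(X_1))^2\}\to0\qquad\text{for all }v\in L^2(\mu).\tag{1}$$

Two choices of weights will be studied, each under its standard conditions.

- **Window kernel.** $W_{n,i}(x)=I_{\{|x-X_i|\le h_n\}}/\sum_lI_{\{|x-X_l|\le h_n\}}$ with $0/0=0$, where $h_n\to0$ and $nh_n^d\to\infty$.
- **Nearest neighbours.** $W_{n,i}(x)=1/k_n$ for the $k_n$ sample points closest to $x$ and $0$ otherwise, where $k_n\to\infty$ and $k_n/n\to0$. For this estimate we always assume that ties have probability zero, i.e. $|X_1-X_2|\ne|X_1-X_3|$ almost surely.

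Both estimates, like the partitioning estimate, are consistent for every $\mu$, see [15], [5]. Kaltenbacher and Walk [7] introduced (1) to control the approximation error of regularization by discretization. They proved it for partitioning estimates and every $\mu$. Their argument covers the window kernel for uniform design and leaves nearest neighbours open.

Our aim is to determine the designs for which (1) holds. No distribution-free theorem exists for either estimate. Up to a set of scales of logarithmic density zero, (1) holds exactly when the magnifications of $\mu$ look like Lebesgue measure on linear subspaces (Theorem 2). For nearest neighbours, the sufficiency of this condition is proved for positive lower local dimension. When (1) fails, some observations receive more weight than others, and Theorem 1 computes the resulting excess variance.

For nearest neighbours, $(Q_n^*1)_i$ is also the weight of an observation in matching estimators [1], and points of large weight are the hubs of [14]. The asymptotic results known to us concern designs with a Lebesgue density: see [3] for $k=1$, and [9], [16] for growing $k$. Theorem 2 shows that the absence of hubs forces flatness.

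The closest geometric results are those of Marstrand [10], Preiss [13], and Kirchheim and Preiss [8], on measures whose ball masses do not depend on the centre. From them we take the use of touching balls and of the analytic Gaussian transform. We also use distributions of tangent measures [12], [6], mass transport [2], and the additive structure of return times [4]. The main difficulty is that nearest neighbour weights only compare the balls around $x$ and $y$ at the single radius $|x-y|$. Section 2.4 proves that this is enough for rigidity.

## 2 Convergence analysis

### 2.1 A general convergence criterion

Let $B(x,r)$ be the closed ball and $S(x,r)$ its boundary. For the measure $\nu$ under discussion we write
$$m(x,r)=\nu(B(x,r)),\qquad \rho(x,y)=m(x,|x-y|).$$
With $\nu=\mu$, the population weights are
$$w^{\rm w}_h(x,y)=\frac{I_{\{|x-y|\le h\}}}{m(x,h)},\qquad w^{\rm nn}_p(x,y)=\frac{I_{\{\rho(x,y)\le p\}}}{p}\quad(0<p\le1).$$
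Both have $\mu$-integral $1$ in $y$ for almost every $x$. For either of them put
$$a(y)=\int w(x,y)\,\mu(dx),\qquad D=\int|a-1|\,d\mu=2\int(1-a)_+\,d\mu .\tag{2}$$
This defines $a^{\rm w}_h$, $D^{\rm w}(h)$, $a^{\rm nn}_p$ and $D^{\rm nn}(p)$.

A ball of radius $Lr$ is covered by at most $(1+4L)^d$ balls of radius $r/2$. Hence
$$\int_{B(y,Lr)}\frac{\mu(dx)}{m(x,r)}\le(1+4L)^d,\qquad \int\frac{m(x,Lr)}{m(x,r)}\,\mu(dx)\le(1+4L)^d,\tag{3}$$
where the second bound follows from the first by Fubini's theorem. Stone's lemma [5, Lemma 6.2] states that
$$\mu\{x:\rho(x,y)\le p\}\le\gamma_dp\qquad\text{for all }y,p.\tag{4}$$
So in both cases $a$ is bounded by a constant depending only on $d$. Such constants are denoted by $C$.

**Theorem 1.** *Let $a_n=a^{\rm w}_{h_n}$ or $a_n=a^{\rm nn}_{k_n/n}$, under the standard conditions. Then for all $v\in L^2(\mu)$*
$$E\{((Q_n^*v)_1-a_n(X_1)v(X_1))^2\}\to0.\tag{5}$$
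*Thus (1) holds if and only if $D^{\rm w}(h_n)\to0$, respectively $D^{\rm nn}(k_n/n)\to0$.*

*Suppose also that $E\{\epsilon_i^2\mid X_i\}=\sigma^2$. Let $Rg=\int g(x)R_x\,\mu(dx)$ be a fixed Hilbert–Schmidt operator from $L^2(\mu)$ to a separable Hilbert space. Then*
$$nE\{\|RQ_n\epsilon\|^2\}=\sigma^2\int\big(1+(a_n(x)-1)^2\big)\|R_x\|^2\,\mu(dx)+o(1).\tag{6}$$

An example is the Tikhonov operator $R=(K^*K+\lambda)^{-1}K^*$ for a Hilbert–Schmidt operator $K$ and fixed $\lambda>0$. The summand $1$ in (6) is the noise contribution for the unaveraged reconstruction $\frac1n\sum_iY_iR_{X_i}$. So for $\sigma>0$, averaging adds asymptotically no variance for any such $R$ exactly when (1) holds.

*Proof.* Let $w_n$ be the population weight, and put
$$e_n(x,y)=E\{(nW_{n,1}(x)-w_n(x,y))^2\mid X_1=y\}^{1/2}.$$
We claim that $\int e_n(x,y)\,\mu(dx)\le C$, and that $\bar e_n(x)=\int e_n(x,y)\,\mu(dy)$ is bounded and tends to $0$ in measure.

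For the window kernel, $W_{n,1}(x)=I_{\{|x-y|\le h_n\}}/(1+Z)$, where $Z$ is binomial with parameters $n-1$ and $m=m(x,h_n)$. By [7, Lemma 4],
$$E\{(nm/(1+Z))^2\}\le\min\{2,\,1+3/(nm)\}.$$
Jensen's inequality gives $E\{nm/(1+Z)\}\ge1-1/(nm)$. Hence
$$e_n\le w_n\min\{3,\,5/(nm)\}^{1/2}.$$
By (3), $nm(\cdot,h_n)\to\infty$ in measure, and the claim follows.

For nearest neighbours let $p=k_n/n$. Then $e_n=p^{-1}\eta_n(\rho(x,y)/p)$, where $\eta_n(u)^2$ equals $P\{Z\ge k_n\}$ for $u\le1$ and $P\{Z<k_n\}$ for $u>1$. Here $Z$ is binomial with parameters $n-1$ and $up$. Chebyshev's inequality gives $\eta_n(u)\to0$ for $u\neq1$. Chernoff's inequality gives $\eta_n(u)\le e^{-u/32}$ for $u\ge4$. The claim follows from (4) and the uniform distribution of $\rho(x,X_1)$.

By the Minkowski and Cauchy–Schwarz inequalities,
$$E\Big\{\Big((Q_n^*v)_1-\int w_n(x,X_1)v(x)\,\mu(dx)\Big)^2\Big\}\le C\int\bar e_nv^2\,d\mu\to0 .$$
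Moreover, for $q=1,2$ and $v\in L^q(\mu)$,
$$\iint w_n(x,y)|v(x)-v(y)|^q\,\mu(dx)\mu(dy)\to0.\tag{7}$$
For $v\in C_c$ this holds because the neighbourhoods shrink at every point of the support. It extends by density, since both marginals of $w_n$ are bounded. Now (5) follows from (7) with $q=2$. The criterion for (1) follows because $a_n$ is bounded.

The same estimates give $E\{(Q_n^*v)_1^2\}\le C\|v\|^2$. By (7) with $q=1$ we have $\int(a_n-1)v^2d\mu\to0$, so
$$E\{(Q_n^*v)_1^2\}=\int(1+(a_n-1)^2)v^2\,d\mu+o(1).$$
Let $(v_l)$ be the image of an orthonormal basis under $R^*$. The left side of (6) equals $\sigma^2\sum_lE\{(Q_n^*v_l)_1^2\}$, and $\sum_lv_l(x)^2=\|R_x\|^2$. Dominated convergence gives (6). □

To state the geometric condition, fix a continuous, radially nonincreasing function $\varphi$ with $I_{B(0,1)}\le\varphi\le I_{B(0,2)}$. For a Radon measure $\nu$ and $x\in\operatorname{supp}\nu$ put
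$$N_\nu(x,r)=\int\varphi\Big(\frac{z-x}r\Big)\nu(dz),\qquad \nu_{x,r}(A)=\frac{\nu(x+rA)}{N_\nu(x,r)} .$$
The magnifications $\nu_{x,r}$ belong to the Polish space $\mathcal M$ of Radon measures with $N_\nu(0,1)=1$, equipped with the vague topology.

A measure in $\mathcal M$ is *flat* if it is a multiple of Lebesgue measure on a linear subspace of dimension $0,\dots,d$. The flat measures form a compact set $\mathcal F$.

Let $P_T$ be the law of $\mu_{X,e^{-t}}$, where $X\sim\mu$ and $t$ is independent and uniform on $[0,T]$. We say that $\mu$ is *flat at almost all scales* if $P_T(\mathcal U)\to1$ as $T\to\infty$, for every neighbourhood $\mathcal U$ of $\mathcal F$. Finally put
$$\bar D(T)=\frac1T\int_0^TD(e^{-t})\,dt .$$
Since $D\le2$, the relation $\bar D(T)\to0$ means that $D(e^{-t})\to0$ outside a set of $t$ of density zero.

**Theorem 2.** *Let $\mu$ be any probability measure on $\mathbb R^d$.*

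*(a) $\bar D^{\rm w}(T)\to0$ if and only if $\mu$ is flat at almost all scales.*

*(b) Let ties have probability zero. If $\bar D^{\rm nn}(T)\to0$, then $\mu$ is flat at almost all scales. The converse holds provided that*
$$\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}>0\qquad\text{for }\mu\text{-almost all }x.\tag{8}$$

The proof is completed in Section 2.5.

### 2.2 Limit laws of the magnified design

A *limit law* is a weak limit $P$ of $P_T$ along some sequence $T\to\infty$. The following properties are familiar from [12], [6]. We prove them for our normalization.

**Lemma 1.** *The family $(P_T)$ is tight. Every limit law $P$ has these properties.*

*(i) Almost surely, $0\in\operatorname{supp}\nu$ and $\nu(B(0,L))$ grows at most polynomially in $L$.*

*(ii) $P$ is invariant under $\nu\mapsto\nu_{0,r}$ for every $r>0$.*

*(iii) Let $\Phi(\nu,x,y)\ge0$ be measurable, invariant under joint translations, and homogeneous of degree $-1$ in $\nu$. Then*
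$$E_P\int\Phi(\nu,0,y)\,\nu(dy)=E_P\int\Phi(\nu,x,0)\,\nu(dx).\tag{9}$$

*(iv) If $P(A)=1$, then almost surely $\nu_{x,1}\in A$ for $\nu$-almost every $x$.*

*Proof.* By (3), for $L\ge1$ the $P_T$-means of $\nu(B(0,L))$ and of $1/\nu(B(0,1/L))$ are at most $(10L)^d$. This gives tightness and, by the portmanteau theorem, (i).

The map in (ii) changes $P_T$ by at most $2|\log r|/T$ in total variation. It is continuous wherever $0\in\operatorname{supp}\nu$. This gives (ii).

For $P_T$, identity (9) is Fubini's theorem for $\mu\otimes\mu$. To pass to the limit, take an even function $\chi\in C_c$ with $\chi\ge\varphi$, and put
$$\theta(\nu,x,y)=\frac{\chi(y-x)}{\int(\chi(z-x)+\chi(z-y))\,\nu(dz)} .$$
The measures $\theta(\nu,0,y)\nu(dy)P_T(d\nu)$ have mass at most $1$. They converge weakly to the corresponding measure for $P$. They are invariant under $(\nu,y)\mapsto(\nu_{y,1},-y)$, and this map is continuous wherever $y\in\operatorname{supp}\nu$. So the limit is invariant too.

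This proves (9) for those $\Phi$ that vanish where $\chi(y-x)=0$. Monotone convergence gives the general case. For (iv), take $\Phi=\theta\, I_{\{\nu_{x,1}\notin A\}}$. □

Write $\Sigma=\operatorname{supp}\nu$ and $V=\operatorname{span}\Sigma$. We call $x\in\Sigma$ *regular* if for every $v\in\Sigma-\Sigma$ there are $x_j\in\Sigma$ and $\varepsilon_j\downarrow0$ with $(x_j-x)/\varepsilon_j\to v$.

**Lemma 2.** *Under a limit law the following holds almost surely.*

*(i) $\nu$-almost every point is regular.*

*(ii) If $V\ne\{0\}$, then $\nu$ has infinite mass and no atoms, and it vanishes on all spheres centred in $V$. In particular, $m$ is continuous on $V\times[0,\infty)$.*

*Proof.* By Poincaré recurrence, almost surely $\nu_{0,r}\to\nu$ along a sequence $r\to0$, and also along a sequence $r\to\infty$. If $\nu$ is finite, the latter forces $\nu=\delta_0$.

By Lemma 1(iv), $\nu_{x,1}$ is a tangent measure of $\nu$ at $x$, for $\nu$-almost every $x$. We use a theorem of Preiss, see [11, Theorem 14.16]: at almost every point of a Radon measure, recentring a tangent measure at a point of its support gives again a tangent measure. So for almost every $x$, all $\nu_{y,1}$ with $y\in\Sigma$ are tangent measures at $x$. Their supports cover $\Sigma-\Sigma$, which proves (i).

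Suppose that a sphere with centre $c\in V$ has positive measure. Choose $x$ as above among the $\nu$-density points of this sphere. All tangent measures at $x$ are then supported in $(x-c)^\perp$. But $\Sigma-x$ spans $V$, which contains $x-c\ne0$. This is a contradiction. In the same way, an atom forces $V=\{0\}$. □

### 2.3 From equal weights to symmetry

For $\nu\in\mathcal M$ put
$$\alpha(\nu)=\int_{|x|<1}\frac{\nu(dx)}{m(x,1)},\qquad \alpha_p(\nu)=\frac{\nu\{x:\rho(x,0)<p\}}p .$$
These functionals are lower semicontinuous, because the mass of a closed ball is jointly upper semicontinuous in the measure, the centre and the radius. We have
$$a^{\rm w}_h(y)\ge\alpha(\mu_{y,h}),\qquad a^{\rm nn}_{pN_\mu(y,r)}(y)\ge\alpha_p(\mu_{y,r}).\tag{10}$$
On flat measures $\alpha=1$. On flat measures of positive dimension $\alpha_p=1$ for all $p$.

**Lemma 3.** *Let $P$ be a limit law. The following statements refer to $P$-almost all $\nu$ with $V\neq\{0\}$.*

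*(a) If $\alpha(\nu)\le1$ for almost all such $\nu$, then*
$$m(x,r)=m(y,r)\qquad\text{for }x,y\in\Sigma,\ r\ge|x-y|.\tag{11}$$

*(b) If $\alpha_p(\nu)\le1$ for almost all such $\nu$ and almost all $p>0$, then*
$$\rho(x,y)=\rho(y,x)\qquad\text{for }x,y\in\Sigma.\tag{12}$$

*Proof.* All expectations are restricted to the event that $\nu$ is not a point mass. This event is invariant under recentring and scaling. Define
$$k_p(x,y)=I_{\{|x-y|\le1\}}\cdot\begin{cases}\min\{1,p/m(x,1)\}&\text{in case (a)},\\ I_{\{\rho(x,y)\le p\}}&\text{in case (b)}.\end{cases}$$
Put $m_0=m(0,1)$. By Lemma 2 and the hypothesis, for all $p>0$,
$$\int k_p(0,y)\,\nu(dy)=\min\{p,m_0\},\qquad i_p:=\int k_p(x,0)\,\nu(dx)\le\min\{p,m_0\}.$$
We show that the inequality is an equality.

For $\delta>0$ let $M(x)=\int e^{-\delta|x-z|}\nu(dz)$. This is finite, $M(0)\ge e^{-\delta}m_0$, and $M(x)\ge e^{-\delta}M(0)$ for $|x|\le1$. For $\eta>0$, apply (9) to
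$$\Phi(\nu,x,y)=\int_{\eta M(x)}^\infty k_p(x,y)\frac{dp}{p^2}.$$
Since $i_p\le p$, we obtain
$$E_P\int_{\eta M(0)}^\infty\min\{p,m_0\}\frac{dp}{p^2}\le E_P\int_{e^{-\delta}\eta M(0)}^\infty i_p\frac{dp}{p^2}\le\delta+E_P\int_{\eta M(0)}^\infty i_p\frac{dp}{p^2}.$$
The left side is finite, so we may subtract. Letting first $\eta\to0$ and then $\delta\to0$ gives $i_p=\min\{p,m_0\}$ for almost every $p$, almost surely.

For $p>m_0$ this means that $k_p(x,0)=1$ for $\nu$-almost all $x\in B(0,1)$. Letting $p\downarrow m_0$, we get $m(x,1)\le m(0,1)$ in case (a) and $\rho(x,0)\le m(0,1)$ in case (b).

Now apply Lemma 1(ii) with rational $r$, Lemma 1(iv), and the continuity of $m$. For all $x,y\in\Sigma$ and $r>|x-y|$ we find $m(x,r)\le m(y,r)$, respectively $\rho(x,y)\le m(y,r)$. These inequalities extend to $r=|x-y|$. Interchanging $x$ and $y$ proves (11) and (12). □

**Lemma 4.** *Let $\nu$ have the properties in Lemma 1(i) and Lemma 2, and satisfy (11). Then $\nu$ is flat.*

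*Proof.* The function
$$G(x)=\int e^{-|x-z|^2}\nu(dz)=\int_0^\infty2re^{-r^2}m(x,r)\,dr$$
is real analytic on $V$. By (11), for $x,y\in\Sigma$,
$$|G(x)-G(y)|\le|x-y|^2\,m(x,2|x-y|).$$
Since $\Sigma-\Sigma$ spans $V$, the gradient of $G$ vanishes at regular points. By density it vanishes on $\Sigma$.

For the same reason, any smooth function on $V$ that vanishes on $\Sigma$ has zero gradient on $\Sigma$. By induction, all derivatives of $G$ of positive order vanish at $0$. So $G$ is constant on $V$.

Hence, for a suitable multiple $\lambda$ of Lebesgue measure on $V$, the tempered measure $\nu-\lambda$ has zero convolution with a Gaussian. Taking Fourier transforms gives $\nu=\lambda$. □

### 2.4 Rigidity for nearest neighbours

It remains to pass from (12) to (11). The radius of the ball of mass $p$ must be constant along any straight line in the support. The support need not contain a line, but we can produce one by repeated magnification, in such a way that an oscillation of this radius would survive.

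Limits of closed sets are taken in the local Hausdorff sense. Every sequence of closed sets containing $0$ has a convergent subsequence. For a closed set $F\ni0$, let $F_0$ be the connected component of $0$. A continuum is a compact connected set.

We call a closed set $F\ni0$ *two-sided* if it has the following property. For all $x\in F$ and $r>0$ there are a nonempty compact set $\Omega$ of unit vectors with $x+r\Omega\subset F$, and a vector $b\in\operatorname{conv}\Omega$, such that for all $v\in F-F$
$$\min_{\omega\in\Omega}\langle v,\omega\rangle\le0,\tag{13}$$
$$\langle v,\omega\rangle\langle v,\omega-b\rangle\ge0\qquad\text{for all }\omega\in\Omega.\tag{14}$$
The property is preserved by dilation and by recentring at a point of $F$. It is preserved under limits, as one sees by selecting a convergent subsequence of the pairs $(\Omega,b)$.

A two-sided set has no nonempty compact, relatively open subset $A$. Indeed, take $x\in A$ and a point $x^*\in A$ farthest from $x$. Every $y\in F\setminus\{x^*\}$ near $x^*$ lies in $A$, so
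$$\langle x-x^*,y-x^*\rangle>0.\tag{15}$$
This contradicts (13).

We shall use a standard topological fact: in a compact space, a component that misses a closed set lies in a clopen set that also misses it. It follows that each point $z$ of a two-sided set $F$ lies in a continuum in $F\cap B(z,r)$ that meets $S(z,r)$, for every $r>0$.

**Lemma 5.** *Let $\nu$ have the properties in Lemma 1(i) and Lemma 2, with $V\neq\{0\}$, and satisfy (12). Then $\Sigma$ is two-sided, and $m(x,\cdot)$ is a homeomorphism of $[0,\infty)$ for each $x\in\Sigma$.*

*Proof.* Let $\Omega_{x,r}=\{\omega:|\omega|=1,\ x+r\omega\in\Sigma\}$.

*Step 1: (13) holds for every nonempty $\Omega_{x,r}$ with $x\in\Sigma$.* Suppose that it fails for $v$. By compactness there is $\delta>0$ such that $\langle v',y-x'\rangle>0$ whenever $|v'-v|\le\delta$, $|x'-x|\le\delta$, and $y$ belongs to the shell
$$\Sigma'=\{y\in\Sigma:\ \big||y-x|-r\big|\le2\delta\}.$$

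Choose a regular point $x_1$ near $x$. Use regularity at two very different scales to find $x_2,x_3\in\Sigma$ such that $x_2-x_1$ and $x_3-x_2$ are positive multiples of vectors in $B(v,\delta)$. All three points can be taken in $B(x,\delta)$.

For $y\in\Sigma'$ we then have $|y-x_3|<|y-x_2|<|y-x_1|$. As $x_2\in\Sigma$, this gives $\rho(y,x_3)<\rho(y,x_1)$. By (12),
$$\rho(x_3,y)<\rho(x_1,y)\qquad(y\in\Sigma').\tag{16}$$

Fix $y_0\in\Sigma\cap S(x,r)$, and fix $p$ strictly between $\rho(x_3,y_0)$ and $\rho(x_1,y_0)$. The sets $A_i=\{y\in\Sigma:\rho(x_i,y)\le p\}$, $i=1,3$, both have mass $p$. The set $A_3\setminus A_1$ contains a neighbourhood of $y_0$ in $\Sigma$. So there is a point $y\in A_1\setminus A_3$.

This point satisfies $|x_1-y|<|x_1-y_0|$ and $|x_3-y|>|x_3-y_0|$. Hence $y\in\Sigma'$, contrary to (16).

*Step 2: no $\Omega_{x,r}$ with $x\in\Sigma$ is empty.* Otherwise $\Sigma\cap B(x,r)$ is compact and relatively open. Since $\Sigma$ has no isolated points, (15) contradicts Step 1.

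Thus $m(x,\cdot)$ is strictly increasing. It is continuous and unbounded by Lemma 2. Denote its inverse at $p$ by $r_p(x)$. The function $r_p$ is 1-Lipschitz on $\Sigma$.

*Step 3: proof of (14).* Let $x$ be regular. The map $\rho(x,\cdot)$ takes $\nu$ to Lebesgue measure on $(0,\infty)$. Let $b(p)$ be the conditional mean of $(y-x)/|y-x|$ given $\rho(x,y)=p$. Then $b(p)\in\operatorname{conv}\Omega_{x,r_p(x)}$ for almost every $p$.

Given $v\in\Sigma-\Sigma$, take $x_j\in\Sigma$ with $(x_j-x)/\varepsilon_j\to v$. The functions
$$\beta_j(p)=\frac{r_p(x)-r_p(x_j)}{\varepsilon_j}$$
are uniformly bounded.

For $z\in\Sigma$, the ball $B(z,r_q(z))$ minimizes $\int_A|y-z|\,\nu(dy)$ among sets $A$ of mass $q$. The minimum is $\int_0^qr_p(z)\,dp$. So $\int_0^q\beta_j\,dp$ lies between the two values of
$$\int_A\frac{|y-x|-|y-x_j|}{\varepsilon_j}\,\nu(dy)$$
for $A=B(x,r_q(x))$ and $A=B(x_j,r_q(x_j))$. By dominated convergence, both tend to $\int_0^q\langle v,b(p)\rangle\,dp$. Fatou's lemma on arbitrary intervals now yields
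$$\langle v,b(p)\rangle\le\limsup_j\beta_j(p)\qquad\text{for almost every }p.$$

Let $y=x+r_p(x)\omega\in\Sigma$ with $|\omega|=1$ and $\langle v,\omega\rangle>0$. For large $j$ we have $|y-x_j|<|y-x|$, so by (12)
$$\rho(x_j,y)=\rho(y,x_j)\le\rho(y,x)=p.$$
Thus $r_p(x_j)\ge|y-x_j|$, and $\limsup_j\beta_j(p)\le\langle v,\omega\rangle$.

Apply this to a countable dense symmetric subset of $\Sigma-\Sigma$. It gives (14) for $\Omega_{x,r_p(x)}$ and $b(p)$, for almost every $p$. The required pair $(\Omega,b)$ therefore exists for a dense set of $(x,r)$. Taking limits, it exists for all $(x,r)$. □

Fix $\kappa>1$. We call a two-sided set $F$ *uneven at scale $s>0$* if there is a 1-Lipschitz function $g:F\to[0,\infty)$ with $g(F_0)\supset[s,\kappa s]$ such that
$$\text{no }x,y\in F\text{ satisfy }\ g(x)<|x-y|<g(y).\tag{17}$$
In the situation of Lemma 5, every $r_p$ satisfies (17), by (12).

**Lemma 6.** *(i) If $F$ and $g$ are as above, then $g(\Gamma)\supset[s,\kappa s]$ for every continuum $\Gamma\subset F_0$ of diameter greater than $2\kappa s$.*

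*(ii) Unevenness at scale $s$ passes from $F$ to $F-z$ for $z\in F_0$, and to two-sided subsets of $F$. It is preserved under limits.*

*(iii) A line is not uneven at any scale.*

*Proof.* (i) Let $c\in[s,\kappa s]$. Let $d_+$ and $d_-$ be the distances to $F_0\cap\{g\ge c\}$ and to $F_0\cap\{g\le c\}$. By (17), we have $g\ge d_+$ where $d_+<c$, and $g\le d_-$ where $d_->c$.

A boundary point of $\{d_+<c\}$ in $F_0$ would have $d_+=c$ and $g\ge c$, which is impossible. Likewise $\{d_->c\}$ has no boundary point in $F_0$. By connectedness, $d_+<c$ and $d_-\le c$ on all of $F_0$.

So there is a point $z$ with $g(z)\ge c$ at distance less than $c$ from $\Gamma$. As $\Gamma\not\subset B(z,c)$, there are points $y\in\Gamma$ with $|y-z|\uparrow c$. By (17) they satisfy $g(y)\ge|y-z|$. Hence $\max_\Gamma g\ge c$.

Similarly, a point $z$ with $g(z)\le c$ and points $y\in\Gamma$ with $|y-z|\downarrow c$ give $\min_\Gamma g\le c$. Thus $c\in g(\Gamma)$.

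(ii) Recentring is immediate, and the assertion on subsets follows from (i).

For limits, let $F_j\to F$, with functions $g_j$. Take continua $\Gamma_j\subset F_j\cap B(0,3\kappa s)$ joining $0$ to the boundary sphere. By (i), $g_j(\Gamma_j)\supset[s,\kappa s]$. Extend $g_j$ to a 1-Lipschitz function on $\mathbb R^d$. Along a subsequence, $g_j$ converges locally uniformly and $\Gamma_j$ converges to a continuum in $F_0$. The limit function satisfies (17) and takes all values in $[s,\kappa s]$ on that continuum.

(iii) Suppose that $g$ is such a function on $\mathbb R$. It is bounded, by (i) and the Lipschitz property. We have $g(x\pm g(x))=g(x)$, since otherwise a small displacement of $x\pm g(x)$ violates (17). So $g(x+kg(x))=g(x)$ for all $k\in\mathbb Z$.

The map $x\mapsto x+kg(x)$ is therefore injective. It is continuous and at bounded distance from the identity, so it is increasing. As this holds for all $k\in\mathbb Z$, the function $g$ is constant, a contradiction. □

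**Lemma 7.** *Let $s_j\downarrow0$. Let $\Pi$ be the set of all finite products of distinct terms of this sequence, including $1$. No two-sided set is uneven at all scales in $\Pi$.*

*Proof.* Take a counterexample $F$ whose linear span has minimal dimension. A *blow-up* at $z\in F_0$ is a subsequential limit of $(F-z)/s_j$. For $s\in\Pi$ we have $ss_j\in\Pi$ for all large $j$. By Lemma 6(ii), blow-ups and two-sided subsets of counterexamples are therefore counterexamples.

Put $U=\operatorname{span}F_0$, which is not $\{0\}$. Fix a pair $(\Omega,b)$ for each $(x,r)$.

*Case 1: some $\Omega$ is not orthogonal to $U$ and has $0\notin\operatorname{conv}\Omega$.* Then $b\neq0$. By (13), $\Omega$ has at least two elements, and no two are antipodal. So there is $\omega\in\Omega$, linearly independent of $b$, such that the plane spanned by $\omega$ and $b$ is not orthogonal to $U$.

Put $u=2\omega-b$. Condition (14) says that $|\langle v,b\rangle|\le|\langle v,u\rangle|$ for all $v\in F-F$. Hence there is a 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$ with
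$$\langle z,b\rangle=\psi(\langle z,u\rangle)\qquad(z\in F).$$

The function $\langle\cdot,u\rangle$ is not constant on $F_0$, for otherwise both $u$ and $b$ would be orthogonal to $U$. Its range on $F_0$ is thus a nondegenerate interval. Choose $z\in F_0$ such that $\psi$ is differentiable at $\langle z,u\rangle$, with derivative $\psi'$.

Every blow-up at $z$ is orthogonal to the nonzero vector $b-\psi'u\in\operatorname{span}F$. This contradicts minimality.

*Case 2: every $\Omega$ is orthogonal to $U$ or has $0\in\operatorname{conv}\Omega$.* We claim that
$$x\in\operatorname{conv}(F_0\cap S(x,r))\qquad\text{for all }x\in F_0,\ r>0.\tag{18}$$
Otherwise there is $u\in U$ with $\langle u,y-x\rangle<0$ for all $y\in F_0\cap S(x,r)$. Put
$$F^+=\{y\in F:\langle u,y-x\rangle\ge0\}.$$
The component of $x$ in $F^+\cap B(x,r)$ lies in $F_0$, so it misses $S(x,r)$. Hence $x$ belongs to a compact set $A$ that is open in $F^+$.

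Among the maximizers of $\langle u,\cdot\rangle$ on $A$, choose $x^*$ farthest from $x$. Consider $\Omega$ at $x^*$ for a sufficiently small radius. Every $\omega\in\Omega$ satisfies
$$\langle u,\omega\rangle\le0,\qquad\text{and}\qquad\langle u,\omega\rangle=0\ \Longrightarrow\ \langle x-x^*,\omega\rangle>0 .$$
This excludes $0\in\operatorname{conv}\Omega$. By (13) it also excludes $\Omega\perp U$. So (18) holds.

Property (18) is preserved under limits. A closed set containing $0$ with this property is two-sided, with $b=0$. In particular, $F_0$ is a counterexample.

If $F_0=U$, it contains a line through $0$, contrary to Lemma 6. Otherwise take $c\in U\setminus F_0$ and a nearest point $z\in F_0$. A blow-up of $F_0$ at $z$ has property (18) and lies in the half-space
$$\{\zeta\in U:\langle\zeta,c-z\rangle\le0\}.$$
Its intersection with the boundary hyperplane contains $0$ and again has property (18). This intersection is a counterexample of smaller dimension, a contradiction. □

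**Proposition 1.** *Let $P$ be a limit law such that (12) holds for almost all $\nu$ with $V\ne\{0\}$. Then $P(\mathcal F)=1$.*

*Proof.* Fix $\kappa>1$. Let $A$ be the event that $\Sigma$ is two-sided and uneven at scale $1$. It is measurable by Lemma 6(ii). Suppose that $P(A)>0$, and write $\tau\nu=\nu_{0,1/e}$.

There are countably many finite intersections of the sets $\tau^{-l}A$. By Poincaré recurrence, some $\nu\in A$ returns infinitely often to each of them that contains $\nu$. Starting with $A_0=A$, choose $l_1<l_2<\dots$ such that $\tau^{l_j}\nu\in A_{j-1}$, and put
$$A_j=A_{j-1}\cap\tau^{-l_j}A_{j-1}.$$
Then $\nu\in A_j$ for all $j$. So $\Sigma$ is uneven at all finite products of the scales $e^{-l_j}$, contrary to Lemma 7. Hence $P(A)=0$.

By Lemma 1(ii) and (iv), the following holds almost surely. For $\nu$-almost every $x$, the set $\Sigma-x$ is not uneven for any rational $s$ and $\kappa$. If $V\neq\{0\}$, then by Lemma 5 every $r_p$ is constant on the component of such an $x$. Equivalently, every $m(\cdot,r)$ is constant there.

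Let $y\in\Sigma$ and $r\ge|x-y|$. The component of $x$ is unbounded, so it contains a point $x'\in S(y,r)$. By (12),
$$m(y,r)=m(x',r)=m(x,r).$$
By continuity this gives (11), and Lemma 4 applies. If $V=\{0\}$, then $\nu=\delta_0$ is flat. □

### 2.5 The characterization

*Proof.* (Theorem 2) By tightness, $\mu$ is flat at almost all scales if and only if every limit law is concentrated on $\mathcal F$.

(a) Let $P_T\to P$ and $\bar D^{\rm w}(T)\to0$ along a sequence. By (10) and lower semicontinuity, $\int(\alpha-1)_+\,dP=0$. Lemmas 3 and 4 give $P(\mathcal F)=1$.

Conversely, (2) and (10) give
$$\bar D^{\rm w}(T)\le2\int(1-\alpha)_+\,dP_T .$$
The integrand is bounded, upper semicontinuous and zero on $\mathcal F$. So the right side tends to zero if $\mu$ is flat at almost all scales.

(b) Here we must convert scales of mass into scales of length. The function $u_y(t)=-\log N_\mu(y,e^{-t})$ is nonnegative, continuous and nondecreasing.

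*Necessity.* For $\ell>0$ put
$$\Psi_\ell(\nu)=\int_{N_\nu(0,e^{-\ell})}^{N_\nu(0,e^{\ell})}(\alpha_p(\nu)-1)_+\frac{dp}p .$$
This is lower semicontinuous by Fatou's lemma. For each $u$, the set $\{t:u_y(t-\ell)<u<u_y(t+\ell)\}$ has length at most $2\ell$. Hence by (10)
$$\int_0^T\Psi_\ell(\mu_{y,e^{-t}})\,dt\le2\ell\int_0^{u_y(T+\ell)}|a^{\rm nn}_{e^{-u}}(y)-1|\,du .$$
By (3), $\mu\{y:u_y(T+\ell)>(d+1)T\}\to0$. Therefore
$$\int\min\{\Psi_\ell,1\}\,dP_T\le2\ell(d+1)\,\bar D^{\rm nn}((d+1)T)+o(1).$$

Suppose that the right side tends to zero and $P_T\to P$ along a sequence. Then $P$-almost surely $\Psi_\ell=0$ for all $\ell$. If $V\ne\{0\}$, the intervals of integration exhaust $(0,\infty)$ by Lemma 2. Lemma 3(b) and Proposition 1 give $P(\mathcal F)=1$.

*Sufficiency.* Put
$$\Psi(\nu)=\int_{N_\nu(0,1/e)}^1(1-\alpha_p(\nu))_+\frac{dp}p .$$
If $\nu_j$ tends to a flat measure, then $\Psi(\nu_j)\to0$. For positive dimension this follows from Fatou's lemma. For dimension zero the interval of integration shrinks to a point.

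Moreover $e^{\Psi}\le1/N_\nu(0,1/e)$, which has bounded $P_T$-mean by (3). So flatness at almost all scales implies $\int\Psi\,dP_T\to0$. By (10) and Fubini's theorem,
$$\int\int_{u_y(1)}^{u_y(T)}(1-a^{\rm nn}_{e^{-u}}(y))_+\,du\,\mu(dy)\le T\int\Psi\,dP_T=o(T).$$
With (2), this gives for every $c>0$
$$\limsup_{T\to\infty}\bar D^{\rm nn}(cT)\le2\mu\Big\{y:\liminf_{t\to\infty}\frac{u_y(t)}t\le c\Big\}.$$
The left side does not depend on $c$. By (8), the right side tends to zero as $c\to0$. □

Combining Theorems 1 and 2, we obtain the following statements about the estimates themselves.

**Corollary 1.** *The following holds for the window kernel estimate and, if ties have probability zero, for the nearest neighbour estimate.*

*(a) If (1) holds for all parameter sequences satisfying the standard conditions, then $\mu$ is flat at almost all scales.*

*(b) Let $\mu=\sum_{j=0}^d\mu_j$, where $\mu_j$ is absolutely continuous with respect to $j$-dimensional Hausdorff measure and is carried by countably many $j$-dimensional $C^1$ submanifolds. Then (1) holds for all such sequences.*

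*(c) Let $s$ be a non-integer, and let $c_1r^s\le\mu(B(x,r))\le c_2r^s$ for all $x\in\operatorname{supp}\mu$ and $0<r\le1$, with $c_1>0$. Then $\liminf_{T\to\infty}\bar D(T)>0$. So $D(e^{-t})$ is bounded away from zero on a set of $t$ of positive lower density.*

*Proof.* (a) Given any $p_j\to0$, take $h_n=p_{j(n)}$ or $k_n=\lceil np_{j(n)}\rceil$, where $j(n)$ runs through all positive integers sufficiently slowly. Theorem 1 gives $D(p_j)\to0$. For nearest neighbours we use here that $D^{\rm nn}$ is continuous. This holds because $pa^{\rm nn}_p$ increases in $p$ and has integral $p$. Now apply Theorem 2.

(b) By differentiation of measures, $\mu_{y,r}$ converges as $r\to0$ to a flat measure of dimension $j$, for $\mu_j$-almost every $y$. So $\liminf_{h\to0}a_h^{\rm w}(y)\ge1$ by (10).

In the absence of ties we have $\mu_0=0$. Choosing $r$ with $N_\mu(y,r)=p$, we get $a^{\rm nn}_p(y)\ge\alpha_1(\mu_{y,r})$. So $\liminf_{p\to0}a^{\rm nn}_p(y)\ge1$. In both cases $D\to0$ by (2).

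(c) Under every limit law, $\nu(B(0,r))$ is almost surely comparable to $r^s$ for $r\le1$. So $\nu$ is not flat. If $\liminf\bar D(T)=0$, the proof of Theorem 2 would produce a limit law concentrated on $\mathcal F$. □

**Remark 1.** *Let $\mu$ be the Cantor measure obtained by repeatedly replacing an interval of length $\ell_j$ by its two end intervals of length $\ell_{j+1}\le\ell_j/3$, each with half the mass. Take $h=\ell_j-\ell_{j+1}$. A point at quantile $u$ of a left end interval has*
$$a_h^{\rm w}=\int_0^1\frac{dt}{1+t}+\int_0^u\frac{dt}{2-t}=\log\frac4{2-u},$$
*and the right end interval is symmetric. Thus $\int(a_h^{\rm w}-1)^2d\mu=1-2(\log2)^2>0$ for every $j$.*

*If $\ell_{j+1}/\ell_j\to0$, the magnifications are close to $\delta_0$ at almost all scales. So the exceptional bandwidths in Theorem 2(a) cannot be dispensed with.*

**Remark 2.** *Ties are often removed by appending to $X_i$ an independent coordinate that is uniform on $[0,1]$, see [5, Section 6.1]. The enlarged design satisfies (8). Its limit laws are the images of those of $\mu$ under taking the product with Lebesgue measure and normalizing. With this convention, the equivalence in Theorem 2(b) holds for every $\mu$.*

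## 3 Conclusions and Remarks

The three classical local averaging estimates are all universally consistent, but only partitioning is universally adjoint consistent. Its population weights are symmetric by construction. For window kernel and nearest neighbour weights the symmetry must come from the design, and this forces flatness at almost all scales.

Adjoint consistency is a sufficient condition for the approximation step in [7]. Its failure therefore does not by itself imply divergence of a reconstruction. The loss established here is the excess variance in (6).

For a prescribed sequence of parameters, Theorem 1 gives an exact analytic criterion, whereas the geometric characterization holds only in the logarithmic mean. We have not treated other kernels or non-Euclidean norms. The proof uses compactness and gives no explicit lower bound in Corollary 1(c).
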